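\documentclass[11pt]{article}
\usepackage[margin=1.1in,a4paper]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[round]{natbib}
\allowdisplaybreaks

\def\R{{\mathbb R}}
\def\X{{\cal X}}
\def\Y{{\cal Y}}
\def\cP{{\cal P}}
\def\cS{{\cal S}}
\def\PROB{{\mathbb P}}
\def\EXP{{\mathbb E}}
\def\IND{{\mathbb I}}
\def\argmin{\mathop{\rm arg\,min}}
\def\supp{\mathop{\rm supp}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\title{Three random prototypes for Banach space valued\\ Fr\'echet means and regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gy\"orfi, Humbert and Le Bars estimate a Fr\'echet mean by the best of $n$ random prototypes, and prove consistency when the mean lies in the support of the distribution. We drop this assumption and ask how the worst-case ratio of the expected risk to the optimal risk depends on the number of prototypes. For the norm loss in any separable Banach space of dimension at least three, we show that three prototypes give exactly the same ratio as the whole support. In dimension two, four prototypes do so, and on the line no finite number does. These numbers are best possible, and in Hilbert spaces we compute the ratio for every dimension and every number of prototypes. We deduce guarantees, under a first moment alone, for estimates of the Fr\'echet mean and of the conditional Fr\'echet mean that evaluate the loss only $3n$ times.
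\end{abstract}

\section{Introduction}

Let $(\Y,\|\cdot\|)$ be a nonzero separable real Banach space, and let $Y$ be a random element of $\Y$ with $\EXP\|Y\|<\infty$ and support $\cS$. We work with the loss $\ell(y,y')=\|y-y'\|$ and put
\[
R(y)=\EXP\|Y-y\|,\qquad R^*=\inf_{y\in\Y}R(y).
\]
A minimizer of $R$ is a \emph{Fr\'echet mean} for this loss, also called a geometric median. We do not assume that one exists.

\citet{GHL} replace the minimization over $\Y$ by a minimization over independent copies $Y'_1,Y'_2,\dots$ of $Y$, called \emph{prototypes}. This random quantization needs nothing but losses between observations. Its output lies in $\cS$, and their consistency theorems assume that the Fr\'echet mean does too. The cost of a failure of this assumption is measured by
\begin{equation}\label{eq:c}
c=c(\Y)=\sup\frac{\min_{y\in\cS}R(y)}{R^*}\in[1,2],
\end{equation}
where the supremum runs over the finitely supported distributions other than point masses. We shall see that allowing all distributions gives the same value.

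\begin{example}
If $\Y=\R$, then some median belongs to $\cS$, and $c=1$.
\end{example}

\begin{example}\label{ex:sphere}
Let $U,U'$ be independent and uniform on the unit sphere of the Euclidean space $(\R^d,|\cdot|)$, and put $c_d=\EXP|U-U'|$. For $Y=U$ we have $R^*=R(0)=1$, whereas $R=c_d$ on $\cS$. Here $c_1=1$, $c_2=4/\pi$, $c_3=4/3$, and $c_d$ increases to $c_\infty=\sqrt2$.
\end{example}

\begin{example}
If $Y$ is uniform on $m$ densities with disjoint supports in $\Y=L_1(\R^d)$, then $R(0)=1$ and $R=2-2/m$ on $\cS$. Thus $c=2$.
\end{example}

The number of prototypes determines the computational cost of the method. With $N$ prototypes, the worst-case approximation factor is
\begin{equation}\label{eq:CN}
C_N=C_N(\Y)=\sup\frac{\EXP\min_{j\le N}R(Y'_j)}{R^*},
\end{equation}
the supremum being over all integrable distributions other than point masses. Clearly $C_1\ge C_2\ge\dots\ge c$, and $C_1\le2$ by the triangle inequality. Our question is how fast $C_N$ approaches $c$. One might expect an error of order $1/N$, since $N$ prototypes easily miss a set of probability $1/N$. This is what happens on the line. In every other Banach space, the sequence reaches its limit after at most four terms.

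\paragraph{Contributions.}
\begin{enumerate}
\item In Section~\ref{sec:mean}, we prove an inequality for the distribution of the risk of a random prototype, valid in every separable Banach space (Theorem~\ref{thm:master}). We deduce that $C_3=c$ if $\dim\Y\ge3$ and that $C_4=c$ if $\dim\Y=2$ (Theorem~\ref{thm:three}).
\item We compute $C_N$ for all $N$ in all separable Hilbert spaces, which shows that the numbers three and four cannot be lowered (Theorem~\ref{thm:hilbert}).
\item We bound the risk of the resulting estimates of the Fr\'echet mean (Theorem~\ref{thm:mean}) and, in Section~\ref{sec:reg}, of the conditional Fr\'echet mean (Theorem~\ref{thm:reg}). Neither a support assumption nor a bounded loss is needed.
\end{enumerate}

\section{Empirical Fr\'echet mean with few prototypes}\label{sec:mean}

Minimizing the empirical risk over the observations goes back to \citet{ST}. Limit theorems for this restricted Fr\'echet mean, or medoid, are given by \citet{EJ}, and \citet{BS} prove its consistency under the support assumption. In computational geometry, $c$ is called the star Steiner ratio. For Euclidean spaces, \citet{FM} proved that $c\le\sqrt2$, and \citet{DTX} improved this to $1.3631$ in the plane and $1.3833$ in three dimensions. \citet{Barak} uses configurations like Example~\ref{ex:sphere} to obtain lower bounds for facility location mechanisms that must return a data point. In all these works, every data point is a candidate.

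For random candidates, the bound $C_1\le2$ is folklore, and sampling algorithms for approximate medoids go back to \citet{Indyk}. \citet{CDK} study elections whose candidates are drawn from the distribution of the voters. They compare the winner with the best candidate drawn, whereas \eqref{eq:CN} compares that candidate with the optimum. We know of no earlier study of $C_N$ for fixed $N\ge2$.

For $1\le b\le2$, put
\begin{equation}\label{eq:phi}
\varphi_N(b)=1+\sup_{0<s\le1}\big(s^{N-1}-(2-b)s^N\big)=
\begin{cases}
b, & N(b-1)\ge1,\\[2pt]
1+\dfrac1N\left(\dfrac{N-1}{N(2-b)}\right)^{N-1}, & N(b-1)<1,
\end{cases}
\end{equation}
where $0^0=1$. In the second case $\varphi_N(b)>b$.

\begin{theorem}\label{thm:master}
Let $g:[0,1]\to[0,\infty)$ be continuous and nondecreasing, and suppose that
\[
\Gamma=\sup_{0<s\le1}g(s)\Big(c-2+\frac1s\Big)<\infty .
\]
Then, for every integrable $Y$,
\begin{equation}\label{eq:master}
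\int_{R^*}^\infty g\big(\PROB\{R(Y)>t\}\big)\,dt\le\Gamma R^* .
\end{equation}
In particular, $c\le C_N\le\varphi_N(c)$ for all $N\ge1$.
\end{theorem}

Since $\varphi_N(c)\to c$, it follows that
\begin{equation}\label{eq:all}
\inf_{y\in\cS}R(y)\le cR^*\qquad\text{for every integrable }Y .
\end{equation}
For $c>1$, the strongest choice in Theorem~\ref{thm:master} is $g(s)=(c-1)s/(1-(2-c)s)$, for which $\Gamma=c-1$. This is the generating function of a geometric variable $K$ with mean $1/(c-1)$. Thus, if $K$ is independent of the prototypes, \eqref{eq:master} says that $\EXP\min_{j\le K}R(Y'_j)\le cR^*$.

The larger $c$ is, the fewer prototypes are needed to attain it. Our main result follows from a lower bound on $c$ that holds for all norms.

\begin{theorem}\label{thm:three}
If $\dim\Y\ge3$, then $c\ge4/3$ and
\[
C_N=c\qquad\text{for all }N\ge3 .
\]
If $\dim\Y=2$, then $c>5/4$ and $C_N=c$ for all $N\ge4$.
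\end{theorem}

In Hilbert spaces, the upper bound of Theorem~\ref{thm:master} is exact.

\begin{theorem}\label{thm:hilbert}
If $\Y$ is a Hilbert space of dimension $d\in\{1,2,\dots,\infty\}$, then $c=c_d$ and $C_N=\varphi_N(c_d)$ for all $N\ge1$.
\end{theorem}

\begin{center}
\begin{tabular}{cccccc}
\toprule
 & $C_1$ & $C_2$ & $C_3$ & $C_4$ & $c$\\
\midrule
$d=1$ & $2$ & $5/4$ & $31/27$ & $283/256$ & $1$\\
$d=2$ & $2$ & $1.3439\ldots$ & $1.2804\ldots$ & $4/\pi$ & $4/\pi$\\
$d=3$ & $2$ & $11/8$ & $4/3$ & $4/3$ & $4/3$\\
$d=\infty$ & $2$ & $(10+\sqrt2)/8$ & $\sqrt2$ & $\sqrt2$ & $\sqrt2$\\
\bottomrule
\end{tabular}
\end{center}

So two prototypes do not suffice in any Hilbert space, three do not suffice in the Euclidean plane, and $C_N-c\sim1/(eN)$ on the line. The identity $c=c_d$ was conjectured by \citet{FM} for $d=2,3$ and by \citet{DTX} for all $d$. Their bounds are too weak to separate $C_3$ from $c$ in the plane. As we know of no published proof of the identity, we include one. The other theorems do not depend on it.

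We now turn to the estimate. It is that of \citet{GHL}, except that the number of prototypes is no longer tied to the sample size.

\paragraph{Algorithm 1.} Given independent copies $Y_1,\dots,Y_n,Y'_1,\dots,Y'_N$ of $Y$, put
\[
\bar m_{n,N}=\argmin_{y\in\{Y'_1,\dots,Y'_N\}}R_n(y),\qquad R_n(y)=\frac1n\sum_{i=1}^n\|Y_i-y\|,
\]
with ties broken by indices.

\begin{theorem}\label{thm:mean}
For every integrable $Y$ and all $n,N\ge1$,
\[
\EXP R(\bar m_{n,N})\le(C_N+\eta_{n,N})R^*,\qquad
\eta_{n,N}=6\sqrt{\frac{2\ln(2N)}{n}}+\frac{12}{n}.
\]
\end{theorem}

By \eqref{eq:c}, no estimate with values in $\cS$ has a worst-case factor below $c$. If $\dim\Y\ge3$, then $\bar m_{n,3}$ achieves $c+O(n^{-1/2})$ with $3n$ evaluations of the loss, against $n^2$ for the original choice $N=n$. This comparison concerns the worst case. For a given distribution more prototypes may help, and consistency under the support assumption requires $N\to\infty$ in general.

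\section{Fr\'echet regression estimate with few prototypes}\label{sec:reg}

Let $X$ be a predictor with values in a separable metric space $\X$, and let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$. For measurable $f:\X\to\Y$, put
\[
R(f)=\EXP\|Y-f(X)\|,\qquad R^*_X=\inf_fR(f).
\]
As in the {\sc Proto-NN} rule of \citet{GW}, let $\cP_k$ be the Voronoi partition generated by $k$ further independent copies of $X$, with ties broken by indices. In each cell, \citet{GHL} search through the same $n$ response prototypes. A fixed number of prototypes is enough for the worst-case guarantee, provided that they are drawn locally.

\paragraph{Algorithm 2.} In each cell of $\cP_k$ containing more than $N$ of the $X_i$, use the responses of the first $N$ of them as prototypes, and apply Algorithm 1 to the remaining responses of the cell. Let $m_{n,N}$ be equal to the result on that cell, and to $0$ on all other cells. This takes at most $Nn$ evaluations of the loss.

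\begin{theorem}\label{thm:reg}
Fix $N$, and let $k=k_n\to\infty$ with $k_n/n\to0$. For every distribution of $(X,Y)$ with $\EXP\|Y\|<\infty$,
\[
\limsup_n\EXP R(m_{n,N})\le C_NR^*_X ,
\]
and $C_N$ is the smallest constant with this property.
\end{theorem}

For instance, three prototypes per cell give the factor $\sqrt2$ for responses in any separable Hilbert space. In infinite dimension, no estimate with values in $\cS$ has a smaller worst-case factor, as one sees by taking $Y$ independent of $X$.

\section{Proofs}

For a signed measure $\nu$ on a finite set $S\subset\Y$, we write
\[
\nu(f)=\sum_{y\in S}\nu_yf(y),\qquad D\nu(y)=\sum_{z\in S}\nu_z\|y-z\|,\qquad r(y)=\|y\| .
\]
Since $R^*\le R(0)$, definition \eqref{eq:c} gives
\begin{equation}\label{eq:def}
\min_{\supp\mu}D\mu\le c\,\mu(r)\qquad\text{for every nonzero }\mu\ge0 .
\end{equation}
We also use Gordan's theorem: if there is no vector at which finitely many given linear forms on $\R^m$ are all positive, then some convex combination of these forms is zero.

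\subsection{Proof of Theorem \ref{thm:master}}

We first control the effect of an atom at the origin. We then deform an arbitrary finite distribution into one that has constant guaranteed risk away from such an atom.

\subsection*{Controlling an atom at the origin}

\begin{lemma}\label{lem:atom}
Let $S\subset\Y\setminus\{0\}$ be finite. For every probability $\nu$ on $S$ and every $\delta\ge0$,
\[
\min_{\supp\nu}(D\nu+\delta r)\le(c+\delta)\,\nu(r).
\]
\end{lemma}

\noindent\emph{Proof.} Put
\[
\gamma=\sup_{\nu,\delta}\ \min_{y\in\supp\nu}\frac{D\nu(y)+\delta\,(r(y)-\nu(r))}{\nu(r)} .
\]
Taking $y$ of least norm in $\supp\nu$ shows that $\gamma<\infty$. Suppose that $\gamma>c$. Choose pairs $(\nu_j,\delta_j)$ with values $\gamma_j\to\gamma$, such that the $\nu_j$ have a common support $J$, $\nu_j\to\nu$ and $\delta_j\to\delta\in[0,\infty]$.

Suppose that $\delta=\infty$. Let $\rho=\min_Jr$ and $J_0=\{y\in J:r(y)=\rho\}$. On $J_0$,
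\[
D\nu_j\ge\gamma_j\nu_j(r)+\delta_j(\nu_j(r)-\rho).
\]
The left side is bounded and the last term is nonnegative. Hence $\nu(r)=\rho$, so that $\supp\nu\subset J_0$, and $D\nu\ge\gamma\nu(r)$ on $J_0$. This contradicts \eqref{eq:def}. Therefore $\delta<\infty$, and $(\nu,\delta)$ attains the supremum. By \eqref{eq:def} again, $\delta>0$.

From now on let $J=\supp\nu$ and $a=\nu(r)$. For $y\in J$, $\xi\in(0,\infty)^J$ and $\tau>0$, put
\[
F_y(\xi,\tau)=D\xi(y)+\tau\,\xi(1)\,r(y)-(\gamma+\tau)\,\xi(r).
\]
All the $F_y$ are nonnegative at $(\nu,\delta)$. By homogeneity in $\xi$ and the definition of $\gamma$, they are nowhere all positive. So there is no direction in which they all have a positive derivative at $(\nu,\delta)$. Gordan's theorem gives a probability $q$ on $J$ with $\sum_yq_y\nabla F_y(\nu,\delta)=0$. The derivatives in $\tau$ and in $\xi$ yield, respectively,
\[
q(r)=a,\qquad Dq=(\gamma+\delta)r-\delta a\quad\text{on }J .
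\]
For $\mu=(\gamma+\delta)\nu+\delta q$, it follows that on $J$
\[
D\mu\ge(\gamma+\delta)\big((\gamma+\delta)a-\delta r\big)+\delta\big((\gamma+\delta)r-\delta a\big)
=\gamma(\gamma+2\delta)a=\gamma\,\mu(r).
\]
This contradicts \eqref{eq:def}. \hfill$\square$

\subsection*{Reduction to a single level of risk}

A \emph{configuration} is a finite family $(w_i,y_i,x_i)$, with weights $w_i>0$ summing to one, points $y_i\in\Y$ that need not be distinct, and numbers $x_i\ge0$, such that
\begin{equation}\label{eq:conf}
\sum_jw_j\|y_i-y_j\|\ge a+x_i\quad\text{whenever }x_i>0,\qquad\text{where }a=\sum_jw_j\|y_j\| .
\end{equation}
Note that $x_i>0$ forces $y_i\ne0$. We claim that every configuration satisfies
\begin{equation}\label{eq:claim}
\Phi:=\int_0^\infty g\Big(\sum_{i:\,x_i>t}w_i\Big)dt\le\Gamma a .
\end{equation}
Let $t_1<\dots<t_L$ be the distinct positive values of the $x_i$, and let $t_0=0$. Since $\Gamma<\infty$ implies $g(0)=0$,
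\begin{equation}\label{eq:levels}
\Phi=\sum_{l=1}^L(t_l-t_{l-1})\,g\Big(\sum_{i:\,x_i\ge t_l}w_i\Big).
\end{equation}
Let $M$ be the number of indices with $y_i\ne0$, and $M_+\le M$ the number with $x_i>0$. Suppose that \eqref{eq:claim} fails, and take a counterexample with $M+L$ minimal. Then $L\ge1$.

Assume first that $M+L>M_++1$. Choose linear functionals $e_{ij}$ of norm at most one with $e_{ij}(y_i-y_j)=\|y_i-y_j\|$. Introduce an unknown $\alpha_i$ for each $y_i\ne0$, putting $\alpha_i=0$ otherwise, and an unknown $\beta_l$ for each level $t_l$, $l\ge1$. The $M_++1$ homogeneous equations
\begin{equation}\label{eq:system}
\sum_jw_j\alpha_j\|y_j\|=0,\qquad
\sum_jw_je_{ij}(\alpha_iy_i-\alpha_jy_j)=\beta_l\quad\text{if }x_i=t_l>0
\end{equation}
have a nonzero solution. In it $\alpha\ne0$, because $\alpha=0$ forces $\beta=0$. By the first equation, $\alpha$ has entries of both signs.

Replace $y_i$ by $y_i(s)=(1+s\alpha_i)y_i$, and each $x_i=t_l>0$ by $t_l(s)=t_l+s\beta_l$. Let $s$ range over the set on which all $1+s\alpha_i\ge0$ and $0\le t_1(s)\le\dots\le t_L(s)$. This is a compact interval with $0$ in its interior. On it $a$ is constant, and for $x_i=t_l>0$,
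\[
\sum_jw_j\|y_i(s)-y_j(s)\|\ge\sum_jw_je_{ij}\big(y_i(s)-y_j(s)\big)\ge a+t_l(s)
\]
by \eqref{eq:conf} and \eqref{eq:system}. So we have a configuration for every such $s$. By \eqref{eq:levels}, $\Phi$ is affine in $s$, and therefore one of the two endpoints is again a counterexample. At that endpoint a point has reached the origin, or two levels have merged, or a level has reached $0$. This contradicts the minimality of $M+L$.

Hence $M+L\le M_++1$, that is, $L=1$ and $M=M_+$. Let $s$ now be the total weight of the nonzero points, $\nu$ their normalized distribution, and $\delta=(1-s)/s$. Then $a=s\,\nu(r)$, and \eqref{eq:conf} reads $s(D\nu+\delta r)\ge a+t_1$ on $\supp\nu$. Lemma~\ref{lem:atom} gives $a+t_1\le(c+\delta)a$. Thus
\[
\Phi=g(s)\,t_1\le g(s)\Big(c-2+\frac1s\Big)a\le\Gamma a .
\]
This contradiction proves \eqref{eq:claim}.

\subsection*{General distributions}

For finitely supported $Y$, take $x_i=\max\{R(y_i)-R(0),0\}$ in \eqref{eq:claim}. After a translation we get, for every $o\in\Y$,
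\begin{equation}\label{eq:o}
\int_0^\infty g\big(\PROB\{R(Y)-R(o)>t\}\big)\,dt\le\Gamma R(o).
\end{equation}
For general $Y$, take finitely valued $Y^{(j)}$ with $\varepsilon_j=\EXP\|Y-Y^{(j)}\|\to0$, and let $R^{(j)}$ be their risk functions. Risk functions are $1$-Lipschitz, and $|R^{(j)}-R|\le\varepsilon_j$. Hence $R^{(j)}(Y^{(j)})-R^{(j)}(o)\to R(Y)-R(o)$ in probability, and Fatou's lemma extends \eqref{eq:o} to $Y$. Letting $R(o)\downarrow R^*$ gives \eqref{eq:master}. Finally,
\[
\EXP\min_{j\le N}R(Y'_j)=R^*+\int_{R^*}^\infty\PROB\{R(Y)>t\}^N\,dt,
\]
so the choice $g(s)=s^N$ gives $C_N\le\varphi_N(c)$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:three}}

By Theorem~\ref{thm:master} and \eqref{eq:phi}, it suffices to prove the lower bounds on $c$. Let $d=\min\{\dim\Y,3\}$, and identify a $d$-dimensional subspace of $\Y$ with $\R^d$. Let $U$ be uniform on the Euclidean unit sphere.

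We use the minimal mean width position of \citet{GM}. The map $T\mapsto\EXP\|TU\|$ is a norm on matrices, so it attains its minimum on $\{\det T=1\}$. After a change of coordinates, the minimum is at the identity. For $B$ symmetric with trace zero, $\EXP\|e^{sB}U\|$ is a constant multiple of $\int\|x\|\exp(-|e^{-sB}x|^2/2)\,dx$. Differentiating at $s=0$ gives $\EXP\{\|U\|\langle U,BU\rangle\}=0$. With $B=uu^{\top}-I/d$, this becomes
\begin{equation}\label{eq:iso}
\EXP\{\langle u,U\rangle^2\|U\|\}=\frac1d\,\EXP\|U\|\qquad\text{for }|u|=1 .
\end{equation}
Take $Y=U$. By \eqref{eq:all}, $c\ge\inf_{|u|=1}R(u)/R(0)$. Fix $u$ with $|u|=1$, and write
\[
u-U=2\langle u,Z\rangle Z,\qquad\text{where }Z=\frac{u-U}{|u-U|}.
\]

\paragraph{The case $d=3$.} The variable $\langle u,U\rangle$ is uniform on $[-1,1]$. Hence $\langle u,Z\rangle^2=(1-\langle u,U\rangle)/2$ is uniform on $[0,1]$, and $\langle u,Z\rangle$ has density $2s$ on $[0,1]$. By rotational symmetry about $u$, the vector $Z$ has density $2\langle u,z\rangle$ with respect to the uniform distribution on the hemisphere around $u$. Since the norm is even, \eqref{eq:iso} gives
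\[
R(u)=2\,\EXP\{\langle u,Z\rangle\|Z\|\}=4\,\EXP\{\langle u,U\rangle^2\|U\|\}=\frac43R(0).
\]

\paragraph{The case $d=2$.} By the inscribed angle theorem, $Z$ is uniform on the half circle around $u$. So $R(u)=2\,\EXP\{|\langle u,U\rangle|\,\|U\|\}$. Rotate the coordinates so that $u=(1,0)$, and put
\[
h(\theta)=\|(\cos\theta,\sin\theta)\|,\qquad h_j=\frac1{2\pi}\int_0^{2\pi}h(\theta)\cos(2j\theta)\,d\theta .
\]
Then $h_0=R(0)$, and $h_1=0$ by \eqref{eq:iso}. Convexity of the norm means that $h+h''$ is a nonnegative measure, whence $(4j^2-1)|h_j|\le h_0$. The Fourier series of $|\cos\theta|$ now gives
\[
R(u)=\frac4\pi\Big(h_0+2\sum_{j\ge2}\frac{(-1)^{j+1}h_j}{4j^2-1}\Big)
\ge\frac4\pi\Big(1-\sum_{j\ge2}\frac{2}{(4j^2-1)^2}\Big)h_0
=\Big(\frac{80}{9\pi}-\frac\pi2\Big)R(0),
\]
where we used $\sum_{j\ge1}(4j^2-1)^{-2}=(\pi^2-8)/16$. The last constant is $1.258\ldots>5/4$. \hfill$\square$

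\subsection{Proof of Theorem \ref{thm:hilbert}}

Let $d<\infty$, and let $Y$ be equal to $U$ with probability $s$ and to $0$ otherwise. Then $R^*=R(0)=s$, and $R=1-s+sc_d$ on the sphere. Hence
\[
\frac{\EXP\min_{j\le N}R(Y'_j)}{R^*}=1+s^{N-1}-(2-c_d)s^N ,
\]
and $C_N\ge\varphi_N(c_d)$. Also $c\ge c_d$ by \eqref{eq:all}. Both bounds pass to $d=\infty$ through subspaces. By Theorem~\ref{thm:master}, it remains to show that $c\le c_d$. This is clear for $d=1$. Every finite set spans a finite-dimensional subspace, and projecting onto it does not increase the risk, so we may assume that $2\le d<\infty$.

We use classical facts on distance energies \citep{Bj,AS}. For a half-space $h$, let $\epsilon_h$ be $1$ on $h$ and $-1$ elsewhere. Crofton's formula states that
\[
|y-y'|=\int\frac{1-\epsilon_h(y)\epsilon_h(y')}2\,dh
\]
for a suitably normalized invariant measure $dh$. So every boundedly supported signed measure $\sigma$ of total mass zero satisfies
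\begin{equation}\label{eq:neg}
\iint|y-y'|\,d\sigma\,d\sigma=-\frac12\int\sigma(\epsilon_h)^2\,dh\le0,
\end{equation}
with equality only for $\sigma=0$. Apply this to a signed measure on the sphere minus the uniform measure of the same mass. It follows that the kernel $b-|u-u'|$ is positive semidefinite on the sphere for all $b\ge c_d$.

\subsection*{A minimal counterexample}

This step adapts the argument of \citet{Kap} for completely mixed games. Call $o$ a \emph{bad center} for a finite set $S$ if some probability $\mu$ on $S$ has $\min_SD\mu>c_d\,\mu(r)$, where now $r=|\cdot-o|$. A bad center does not belong to $S$. Suppose that $c>c_d$, and take $S$ of least cardinality having a bad center $o$.

Let $\lambda>c_d$ be the maximum of $\min_SD\mu/\mu(r)$ over probabilities on $S$, and let $\mu$ attain it. By minimality, every maximizer has full support. Put $A\xi=D\xi-\lambda\xi(r)\in\R^S$, so that $A\mu\ge0$. There is no $\xi$ with $A\xi>0$ on $S$, since adding a small multiple of it to $\mu$ would increase the ratio. Gordan's theorem gives a probability $q$ on $S$ with $q^{\top}A=0$, that is, $Dq=\lambda r$ on $S$.

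In particular $A\xi=0$ for some $\xi\ne0$. If $\xi$ were not a multiple of $\mu$, then some $\mu+t\xi$ would be, after normalization, a maximizer without full support. Thus $A\mu=0$, and $D\mu$ is constant on $S$. By the equality case of \eqref{eq:neg}, only one probability on $S$ has this property, so $\mu$ does not depend on the bad center. A geometric median of $\mu$ is also a bad center, and we take it as $o$.

Translate and scale so that $o=0$ and $\mu(r)=1$, and put $u(y)=y/|y|$. We have obtained
\begin{equation}\label{eq:eq}
D\mu=\lambda\ \text{ and }\ Dq=\lambda r\ \text{ on }S,\qquad\mu(u)=0,\qquad\lambda>c_d\ge4/\pi>1.27 .
\end{equation}
Put $G=1-q(r)$ and $\sigma=\mu-q$. Then $D\sigma=\lambda(1-r)$ on $S$, so \eqref{eq:neg} gives
\begin{equation}\label{eq:G}
\int\sigma(\epsilon_h)^2\,dh=2\lambda G .
\end{equation}
Let $y\in S$ have the least norm $\rho$. By the Cauchy--Schwarz inequality and $\mu(u)=0$,
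\[
\lambda^2\le\mu\big(|y-\cdot|^2/r\big)=\rho^2\mu(1/r)+1\le\rho+1 .
\]
Consequently $0\le G\le1-\rho\le2-\lambda^2<0.39$, and $\lambda\le\sqrt2$.

\subsection*{Comparison with the sphere}

Let $\omega=(\mu+q)/2$, and write $[K]$ for the mean of a kernel $K(y,y')$ under $\omega\otimes\omega$. Primes denote evaluation at $y'$. Put
\[
D=|y-y'|,\qquad\Delta=|u-u'|,\qquad v=\sqrt r,\qquad D_0=vv'\Delta,
\]
so that $D^2=D_0^2+(r-r')^2$. Let $E=D-D_0\ge0$. From $Dq=\lambda r$ we get $\lambda|r-r'|\le D$. Hence, for $y\ne y'$,
\[
E=\frac{(r-r')^2}{D+D_0}\le F\,\frac{(r-r')^2}{D},\qquad\text{where }F=\frac1{1+\sqrt{1-\lambda^{-2}}}<0.62 .
\]
Crofton's formula and $D\sigma=\lambda(1-r)$ give $\lambda(r-r')=\frac12\int(\epsilon_h-\epsilon'_h)\,\sigma(\epsilon_h)\,dh$. By the Cauchy--Schwarz inequality,
\[
\lambda^2(r-r')^2\le D\int\frac{1-\epsilon_h\epsilon'_h}{2}\,\sigma(\epsilon_h)^2\,dh .
\]
If $P$ is a nonnegative, positive semidefinite kernel, then $[\epsilon_h\epsilon'_hP]\ge0$. The last two displays and \eqref{eq:G} therefore yield
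\begin{equation}\label{eq:key}
[EP]\le\frac{FG}{\lambda}\,[P].
\end{equation}

Put $Q(f)=[(\lambda-\Delta)ff']$. This quadratic form satisfies $Q(f)\ge(\lambda-c_d)\,\omega(f)^2$. Let $\bar v$ and $V$ be the mean and the variance of $v$ under $\omega$, so that $\bar v^2+V=\omega(r)=1-G/2$. By \eqref{eq:eq}, $[D]=\lambda(1-G/4)$, while $[D_0]=\lambda\bar v^2-Q(v)$. Thus
\begin{equation}\label{eq:id}
[E]=\frac{\lambda G}4+\lambda V+Q(v).
\end{equation}

We apply \eqref{eq:key} twice. With $P=1$, it gives
\[
\lambda V+Q(v)\le\Big(\frac F\lambda-\frac\lambda4\Big)G\le0.171\,G<0.067 .
\]
So $V<0.053$ and $\bar v^2>0.75$. Since $|1-\Delta|\le1$, we have $Q(v-\bar v)=[(1-\Delta)(v-\bar v)(v'-\bar v)]\le V$. The triangle inequality for $\sqrt Q$ now gives
\[
\bar v^2Q(1)\le\big(\sqrt{Q(v)}+\sqrt V\big)^2\le\Big(1+\frac1\lambda\Big)\big(Q(v)+\lambda V\big)<0.12 .
\]
Hence $Q(1)<0.16$ and $[\Delta]=\lambda-Q(1)>1.11$.

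Next, $D^2-(r+r')^2\Delta^2/4=(r-r')^2(1-\Delta^2/4)\ge0$, which is the inequality of \citet{DW}. It implies $D+D_0\ge(v+v')^2\Delta/2$, and so
\[
(v-v')^2=\frac{E\,(D+D_0)}{(v+v')^2}\ge\frac{E\Delta}2 .
\]
Taking means, $V\ge[E\Delta]/4$. The kernel $P=1-\lambda\Delta/4$ is nonnegative and positive semidefinite, because $4/\lambda\ge2$. By \eqref{eq:id} and \eqref{eq:key},
\[
\frac{\lambda G}4+Q(v)\le[EP]\le\frac G\lambda\cdot0.62\Big(1-\frac{1.27\cdot1.11}4\Big)\le0.402\,\frac G\lambda\le\frac{\lambda G}4 ,
\]
since $\lambda^2/4>0.403$. This contradicts $Q(v)\ge(\lambda-c_d)\bar v^2>0$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:mean}}

Write $\bar m=\bar m_{n,N}$, and let $y^*$ be a prototype of least risk. The approximation error is controlled by $\EXP R(y^*)\le C_NR^*$. For the estimation error, put
\[
\xi(y)=R(y)-R(0)-R_n(y)+R_n(0),\qquad W=\max_{j\le N}\frac{|\xi(Y'_j)|}{\|Y'_j\|},
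\]
with $0/0=0$. Since $R_n(\bar m)\le R_n(y^*)$,
\[
R(\bar m)-R(y^*)\le\xi(\bar m)-\xi(y^*)\le W\,(\|\bar m\|+\|y^*\|).
\]
Moreover $\|\bar m\|\le R_n(\bar m)+R_n(0)\le\|Y'_1\|+2R_n(0)$, and likewise $\|y^*\|\le\|Y'_1\|+2R(0)$.

Given the prototypes, $\xi(Y'_j)/\|Y'_j\|$ is a centered average of $n$ independent variables with values in $[-1,1]$. Its $i$-th term contributes at most $2/n$ in absolute value. For the other terms, Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give
\[
\EXP\{W\mid Y_i,Y'_1,\dots,Y'_N\}\le\sqrt{\frac{2\ln(2N)}n}+\frac2n=\frac{\eta_{n,N}}6
\]
for every $i$. Therefore
\[
\EXP\{R(\bar m)-R(y^*)\}\le2\,\EXP\big\{W\big(\|Y'_1\|+R_n(0)+R(0)\big)\big\}\le\eta_{n,N}R(0).
\]
The origin is arbitrary, so $R(0)$ may be replaced by $R^*$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:reg}}

For a cell $A$, let $n_A$ be the number of the $X_i$ in $A$, and let $A(x)$ be the cell containing $x$. Condition on $\cP_k$ and on the cells into which the $X_i$ fall. The responses in $A$ are then independent, with the distribution of $Y$ given $X\in A$. Put
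\[
R^*_A=\inf_y\EXP\{\|Y-y\|\IND_{\{X\in A\}}\mid\cP_k\}\le\EXP\{\|Y\|\IND_{\{X\in A\}}\mid\cP_k\}.
\]
Applying Theorem~\ref{thm:mean} in each cell gives
\begin{equation}\label{eq:split}
\EXP R(m_{n,N})\le C_N\,\EXP\sum_{A\in\cP_k}R^*_A+\EXP\{\|Y\|\,\psi(n_{A(X)})\},
\end{equation}
where $\psi(j)=1$ for $j\le N$ and $\psi(j)=\eta_{j-N,N}$ for $j>N$.

\paragraph{The estimation error.} Among the $n+1$ exchangeable points $X,X_1,\dots,X_n$, at most $kM$ lie in cells containing at most $M$ of them. Hence $\PROB\{n_{A(X)}<M\}\le kM/(n+1)\to0$ for every $M$. Since $\psi$ is bounded and tends to zero, the last term of \eqref{eq:split} tends to zero by dominated convergence.

\paragraph{The approximation error.} Let $f:\X\to\Y$ be bounded and continuous, and let $X'_{(k)}$ be the nucleus of $A(X)$. By the lemma of \citet{CH}, $X'_{(k)}\to X$ in probability. Thus
\[
\EXP\sum_{A\in\cP_k}R^*_A\le\EXP\|Y-f(X'_{(k)})\|\to R(f).
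\]
Every function of finite risk is Bochner integrable with respect to the distribution of $X$. Bounded continuous functions are dense among these, because simple functions are dense and indicators can be approximated by continuous functions. So $R(f)$ can be made arbitrarily close to $R^*_X$, and the upper bound follows.

\paragraph{Sharpness.} If $Y$ is independent of $X$, then $R^*_X=R^*$ and
\[
\EXP R(m_{n,N})\ge\PROB\{n_{A(X)}>N\}\,\EXP\min_{j\le N}R(Y'_j).
\]
The probability tends to one, so by \eqref{eq:CN} no constant below $C_N$ is valid. \hfill$\square$

\end{document}
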